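# Consistent Linearizations of Holomorphic Constraints with Isolated Singularities Have Locally Bounded Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Hallabi proposed to replace the regularity assumption in the theory of SLP and SQP trust-region algorithms by the consistency of the linearized constraints. We ask whether consistency controls the length of the steps. For holomorphic constraints with isolated singularities in their level sets, we prove that it does. Consistency throughout a complex neighborhood of a point makes the least-norm step locally bounded, and makes it tend to zero if the point is feasible. For a square holomorphic system, consistency near an isolated zero holds exactly when, in suitable coordinates, all components are weighted homogeneous of one degree. Newton's iteration, extended by continuity to singular points, then converges from a full neighborhood. For real analytic constraints whose complexification is consistent and has isolated singularities, every accumulation point of a bounded run of a relaxed trust-region algorithm is a Fritz John point, even if the penalty parameter diverges. Consistency at real points alone is not enough, even for a polynomial homeomorphism of the plane.

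**Key Words:** SLP, SQP, Consistency, Trust-Region, Newton's Method, Isolated Singularity, Weighted Homogeneity.

**AMS subject classifications.** 65K05, 90C55, 65H10, 32S05

## 1. Introduction

This paper concerns the linearizations that are used to solve

$$
(EQCP)\qquad \text{minimize } f(x)\quad\text{subject to } h(x)=0,
$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $m\le n$. We write $h'(x)$ for the Jacobian. A point $x$ is *singular* if $\operatorname{rank}h'(x)<m$. We call $h$ *consistent* at $x$ if $h(x)+h'(x)s=0$ has a solution $s$.

In the approach of Vardi (1985)[20], a trial step is computed from

$$
(RTRQP)\qquad
\begin{cases}
\text{minimize} & q_k(s)=\nabla f(x_k)^Ts+\tfrac12 s^TB_ks\\
\text{subject to} & \alpha h(x_k)+h'(x_k)s=0,\quad \|s\|\le\delta,
\end{cases}
$$

with $0<\alpha\le1$. This subproblem is feasible exactly when $\alpha\,\nu(x_k)\le\delta$, where

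$$
\nu(x)=\inf\{\|s\| : h(x)+h'(x)s=0\}\in[0,+\infty]. \tag{1.1}
$$

Consistency says that $\nu$ is finite. To keep $\alpha$ from collapsing, one needs $\nu$ to be locally bounded.

El Hallabi (1994)[5] studied this approach in arbitrary norms. He stated that consistency, in place of full rank, makes all accumulation points Karush-Kuhn-Tucker (KKT) points. The statement needs a correction, because a consistent problem may have no KKT point (Example 6.1). Its proof uses a uniform lower bound on the positive singular values of $h'(x_k)$, obtained there from a threshold on the numerical rank. This leaves open what consistency provides by itself:

*If the linearized constraints are solvable at every point, must they have locally bounded solutions?*

For a general linear system with analytic coefficients there is no such implication. The equation $x^2s=x$ is solvable for every $x\in\mathbb C$, and its solution is unbounded near zero. Here, however, the matrix is the derivative of the right-hand side. Assume that $h$ is analytic and that its singular points are isolated in its complex level sets. We obtain the following answers.

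1. Over $\mathbb C$, the answer is yes, and $\nu$ tends to zero at feasible points (Theorem 3.1).
2. Over $\mathbb R$, the answer is yes outside a set of dimension at most $m-2$ (Theorem 3.2). This set can be nonempty, and it can attract the iterates from an open set of starting points (Theorem 6.1).

The first answer leads to a classification of consistent square holomorphic systems at an isolated zero (Theorem 4.1). It also gives a corrected form of the convergence theorem of [5] (Theorem 5.2).

Steps that satisfy the linearized equations are known to be able to stall at singular points. See Powell (1970)[16], Wächter and Biegler (2000)[21], Byrd, Marazzi, and Nocedal (2004)[2], and Jarre and Toint (2016)[9]. In Powell's example the linearization at the limit is inconsistent. Kratzer (2013)[10] considers consistent singular points and bounds the step along lines, under a nondegeneracy condition on the second derivatives. The classical theory of Newton's method at singular zeros, as in Reddien (1978)[17] and Griewank (1980)[8], gives convergence from cones or starlike domains.

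Convergence theories without full rank usually change the subproblem, so that the linearized constraints need not be satisfied. Examples are Curtis, Nocedal, and Wächter (2009)[3], Berahas, Curtis, O'Neill, and Robinson (2021)[1], and Oztoprak and Byrd (2026)[15]. These theories apply to more general functions than ours, but their degenerate alternative often concerns only one accumulation point, as in [15]. We keep (RTRQP) and obtain a conclusion about all accumulation points.

The closest antecedents of Theorem 3.1 are in singularity theory. For $m=1$ it follows from the gradient inequality of Łojasiewicz. For $m=2$, at an infeasible point, it is essentially the theorem of Lê and Saito (1973)[11] and Teissier (1973)[19] on families with constant Milnor number. Gaffney and Kleiman (1999)[6] extended that theorem to families of complete intersections with constant numerical invariants. When the critical locus is reduced, one can instead lift vector fields tangent to the discriminant; see Looijenga (1984)[14].

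Theorem 3.1 allows any number of constraints, requires no reducedness or numerical condition, and includes the limit at feasible points. To our knowledge it is new in this form. Its proof uses the normalized blow-up method of Lejeune-Jalabert and Teissier (2008)[12]. Theorem 4.1 is an analogue for systems of the homogeneity criterion of Saito (1971)[18].

Section 2 gives a dual description of $\nu$ and examines the singular value bound. Section 3 proves the bounds on $\nu$. Section 4 treats square systems, and Section 5 treats global convergence. Section 6 contains the counterexamples, and Section 7 some concluding remarks. The facts that we use from analytic geometry are stated in the Appendix as (A1)–(A4).

## 2. Linearized Constraint Consistency

Whether $\nu$ is locally bounded, or tends to zero, does not depend on the norm. In Sections 2–4 we therefore use Euclidean norms. Definition (1.1) applies equally over $\mathbb C$, and for real data the real and complex values of $\nu$ agree. Transposes are taken without conjugation. Set

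$$
F(x,\lambda)=\lambda^Th(x),\qquad G(x,\lambda)=h'(x)^T\lambda,\qquad Z=\{(x,\lambda):\lambda\neq0,\ G(x,\lambda)=0\}.
$$

Then $h$ is consistent at $x$ if and only if $F(x,\lambda)=0$ whenever $(x,\lambda)\in Z$. The quantitative version is a case of the theorem of the alternative of Dax (1990)[4].

**LEMMA 2.1.** *Over $\mathbb R$ or $\mathbb C$, we have $\nu(x)\le C$ if and only if $|F(x,\lambda)|\le C\|G(x,\lambda)\|$ for all $\lambda$.*

*Proof.* A solution $s$ satisfies $F=-G^Ts$, which gives the inequality. Conversely, the inequality makes $h'(x)^T\lambda\mapsto-\lambda^Th(x)$ a well defined linear functional of norm at most $C$. A vector $s$ of the same norm that represents it solves the linearized system. □

A singular value bound on a neighborhood of a feasible point allows only regular systems with linear combinations of their equations appended.

**PROPOSITION 2.1.** *Let $h$ be continuously differentiable and consistent near a feasible point $x_*$. Suppose that the positive singular values of $h'$ are bounded away from zero near $x_*$. Then locally $h=M\tilde h$, where $M$ is a constant matrix and $\tilde h'$ has full row rank.*

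*Proof.* Singular values are continuous, so $h'$ has constant rank near $x_*$. By the rank theorem, after reordering components, $h=(\tilde h,\varphi(\tilde h))$. Here $\tilde h$ is a submersion, $\varphi$ is continuously differentiable, and $\varphi(0)=0$. Consistency gives $\varphi(y)=\varphi'(y)y$ for all small $y$. Hence $\varphi(ty)/t$ is constant for $0<t\le1$, and $\varphi(y)=\varphi'(0)y$. □

To go beyond this class we must let the rank change. We do so under the following condition.

**DEFINITION 2.1.** *A holomorphic map $h$ satisfies (IS) at $x_*$ if some neighborhood of $x_*$ contains no singular point $x\ne x_*$ with $h(x)=h(x_*)$. A real analytic map satisfies (IS) at $x_*$ if its holomorphic extension does.*

Condition (IS) holds at every nonsingular point. By (A2), applied to the restriction of $h$ to its singular set, it is an open condition on $x_*$. It allows any rank at $x_*$, and it allows infeasible singular points arbitrarily close to $x_*$.

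## 3. Boundedness of the Least-Norm Step

This section proves our main result and its real counterpart.

**THEOREM 3.1.** *Let $h$ be holomorphic and consistent on a neighborhood of $x_*\in\mathbb C^n$, and let (IS) hold at $x_*$. Then $\nu$ is bounded near $x_*$. If $h(x_*)=0$, then $\nu(x)\to0$ as $x\to x_*$.*

**THEOREM 3.2.** *Let $h$ be real analytic on an open set $\Omega\subset\mathbb R^n$. Suppose that it is consistent and satisfies (IS) at every point of $\Omega$. Let $K$ be the set of points of $\Omega$ at which $\nu$ is not locally bounded. Then $K$ is locally contained in a complex analytic set of dimension at most $m-2$. Every point of $K$ is a limit of complex points at which $h$ is inconsistent.*

Both theorems follow from an inequality that is local in $\lambda$ as well as in $x$.

**PROPOSITION 3.1.** *Let $h$ be holomorphic and satisfy (IS) at $x_*$, and let $\lambda_*\neq0$. Suppose that $F$ vanishes on $Z\cap X$ for some neighborhood $X$ of $(x_*,\lambda_*)$. Then, for some $C$,*

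$$
|F|\le C\|G\|\quad\text{near }(x_*,\lambda_*). \tag{3.1}
$$

*If $h(x_*)=0$, then (3.1) holds for every $C>0$, on a neighborhood that depends on $C$.*

*Proof of Theorem 3.1.* Proposition 3.1 applies to every unit vector $\lambda_*$. The conclusions follow from compactness of the unit sphere and Lemma 2.1. □

*Proof of Theorem 3.2.* Let $V$ be a complex neighborhood of a point of $\Omega$ on which (IS) holds. Regard $Z$ as a subset of $V\times\mathbb P^{m-1}$. By Lemma 3.1 below, it then has pure dimension $m-1$.

Let $Z'$ be the union of the irreducible components of $Z$ on which $F$ does not vanish identically. The set $Z'\cap\{F=0\}$ has dimension at most $m-2$. By (A4), its projection $A$ to $V$ is analytic, of dimension at most $m-2$.

Take a real $x\in V\setminus A$ and a real $\lambda\ne0$. If $(x,\lambda)$ were in $Z'$, real consistency would give $F(x,\lambda)=0$, and hence $x\in A$. Thus $(x,\lambda)$ lies outside the closed set $Z'$, and Proposition 3.1 applies to it. Compactness of the real unit sphere and Lemma 2.1 give $x\notin K$. The last assertion follows from Theorem 3.1. □

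Proposition 3.1 rests on three lemmas, which we state now and prove after it. The proposition is immediate if $G(x_*,\lambda_*)\neq0$, so assume that $(x_*,\lambda_*)\in Z$. Shrink $X$ to a ball on which $\lambda\neq0$ and (IS) holds, and write $Z$ for $Z\cap X$. The first lemma uses only (IS).

**LEMMA 3.1.** *The set $Z$ has pure dimension $m$. Near each point of a dense open subset of $Z$, the map $(x,\lambda)\mapsto(h(x),\lambda)$ sends $Z$ biholomorphically onto an open subset of a manifold*

$$
\{(y,\lambda):\ y_J=\varphi(y_I),\quad \lambda_I=-\varphi'(y_I)^T\lambda_J\}. \tag{3.2}
$$

*Here $\varphi$ is holomorphic, and $I,J$ is a partition of $\{1,\dots,m\}$ with $I$ possibly empty.*

Let $\widetilde X$ be the normalization of the closure, in $X\times\mathbb P^{n-1}$, of the graph of the direction $[G]:X\setminus Z\to\mathbb P^{n-1}$. The natural map $\kappa:\widetilde X\to X\times\mathbb P^{n-1}$ is finite. The projection $\pi:\widetilde X\to X$ is proper and surjective. We use the same letter for a function on $X$ and for its pullback.

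On the part of $\widetilde X$ where the $i$th homogeneous coordinate is nonzero, write

$$
G=G_i\,b,\qquad g=F/G_i .
$$

The vector $b$ is holomorphic, with $b_i=1$, and $g$ is meromorphic. The set $E=\pi^{-1}(Z)$ is given there by $G_i=0$.

**LEMMA 3.2.** *The function $g$ is holomorphic.*

**LEMMA 3.3.** *If $h(x_*)=0$, then $g$ vanishes at every point of its domain that lies over $(x_*,\lambda_*)$.*

*Proof of Proposition 3.1.* We have $|F|=R\|G\|$ on $\widetilde X$, where $R=|g|/\|b\|$. By Lemma 3.2, $R$ is a continuous function that does not depend on $i$. It is bounded on the compact fiber $\pi^{-1}(x_*,\lambda_*)$. If $h(x_*)=0$, it vanishes on that fiber by Lemma 3.3. Since $\pi$ is proper, every neighborhood of the fiber contains the preimage of a neighborhood of $(x_*,\lambda_*)$. Both assertions follow. □

*Proof of Lemma 3.1.* The set $Z$ is defined by $n$ equations, so by (A1) its dimension is at least $m$ at each point. On a dense open subset, $Z$ is smooth, the rank $r$ of $h'(x)$ is locally constant, and the projection $(x,\lambda)\mapsto x$ has locally constant rank. The local image of this projection is a manifold $W$ of singular points.

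After passing to a smaller dense open subset, $h|_W$ has constant rank. Its fibers are discrete by (IS), so it locally embeds $W$ as a manifold $S\subset\mathbb C^m$. Since $T_{h(x)}S\subset\operatorname{range}h'(x)$, we have $\dim W\le r$.

Locally, $Z$ lies in the manifold $\{(x,\lambda):x\in W,\ h'(x)^T\lambda=0\}$, whose dimension is $\dim W+m-r\le m$. Consequently $\dim W=r$, the set $Z$ is open in this manifold, and $\operatorname{range}h'(x)=T_{h(x)}S$. Writing $S$ as a graph gives (3.2). □

*Proof of Lemma 3.2.* The set $E$ has pure dimension $n+m-1$. The map $\kappa$ sends it finitely into $Z\times\mathbb P^{n-1}$, which has the same pure dimension by Lemma 3.1. By (A2) and (A3), there is a dense open set of points $e\in E$, which we call *good*, with these properties:

- $\widetilde X$ and $E$ are smooth at $e$;
- $\kappa:E\to Z\times\mathbb P^{n-1}$ is locally biholomorphic at $e$;
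- the description (3.2) holds near $\pi(e)$.

Near a good point, $h_I$, $\lambda_J$ and the $b_l$ with $l\ne i$ are coordinates on $E$.

Fix a good point. On $Z$ we have $F=\lambda_J^T\big(\varphi(y_I)-\varphi'(y_I)y_I\big)$. Since $F$ vanishes there,

$$
\varphi(y_I)=\varphi'(y_I)y_I. \tag{3.3}
$$

Choose a local coordinate $t$ on $\widetilde X$ such that $E=\{t=0\}$ and $G_i=t^k$, with $k\geq1$. Define $P$ and $Q$ by

$$
t^jP=\lambda_I+\varphi'(h_I)^T\lambda_J,\qquad t^jQ=h_J-\varphi(h_I),
$$

where $j$ is the largest integer in $[1,k]$ for which $P$ and $Q$ are holomorphic. Such a $j$ exists because both right-hand sides vanish on $E$. By (3.3),

$$
F=t^j\big(P^Th_I+\lambda_J^TQ\big). \tag{3.4}
$$

We now use the fact that $G$ comes from the derivative of $h$. The identity of differential forms $G^Tdx=\lambda^Tdh$ reads

$$
t^k\,b^Tdx=t^j\big(P^Tdh_I+\lambda_J^T\,dQ\big)+j\,t^{j-1}(\lambda_J^TQ)\,dt. \tag{3.5}
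$$

All terms except the last are divisible by $t^j$. Hence $\lambda_J^TQ$ vanishes on $E$, and so $\lambda_J^TdQ=-Q^Td\lambda_J$ on $E$. Divide (3.5) by $t^j$ and restrict it to $E$, where $dt=0$. We obtain

$$
t^{k-j}\,b^Tdx=P^Tdh_I-Q^Td\lambda_J\quad\text{on }E.
$$

If $j<k$, the left-hand side is zero. The components of $dh_I$ and $d\lambda_J$ are independent on $E$, so $P$ and $Q$ vanish on $E$. This contradicts the choice of $j$.

Therefore $j=k$. By (3.4), $g$ is holomorphic near the good point, and

$$
g=P^Th_I,\qquad b^Tdx=P^Tdh_I-Q^Td\lambda_J\quad\text{on }E. \tag{3.6}
$$

By (A3), the polar set of $g$ is a union of components of $E$. It contains no good point, so it is empty. □

*Proof of Lemma 3.3.* Let $e_0$ lie over $(x_*,\lambda_*)$. It suffices to show that $g$ has a zero in every neighborhood of $e_0$.

Consider the map $\Theta=(h,\lambda,b)$ on $E$. By (IS) and the finiteness of $\kappa$, the point $e_0$ is isolated in its fiber. By (A2), it has arbitrarily small neighborhoods $U\subset E$ that $\Theta$ maps properly, with finite fibers, into a polydisc $\Pi$ centered at $(0,\lambda_*,b(e_0))$.

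Take a good point $e\in U$, and write $\Theta(e)=(\bar y,\bar\lambda,\bar b)$. If $\bar y=0$, then $g(e)=0$ by (3.6). Suppose that $\bar y\ne0$.

By (3.3), for $\zeta$ near $1$ we have $\varphi(\zeta y_I)=\zeta\varphi(y_I)$ and $\varphi'(\zeta y_I)=\varphi'(y_I)$. Consider the arc in $E$ with coordinates $(\zeta\bar y_I,\bar\lambda_J,\bar b)$. Its image under $\Theta$ is $(\zeta\bar y,\bar\lambda,\bar b)$. Along it, (3.6) gives

$$
\zeta\;b^Tdx=g\,d\zeta. \tag{3.7}
$$

The set $D=\{\zeta:(\zeta\bar y,\bar\lambda,\bar b)\in\Pi\}$ is a disc that contains $0$ and $1$. The preimage in $U$ of $\{(\zeta\bar y,\bar\lambda,\bar b):\zeta\in D\}$ is an analytic set of dimension one. Let $\Gamma$ be the normalization of its irreducible component that contains the arc.

Then $\Gamma$ is a connected Riemann surface. The function $\zeta:\Gamma\to D$ is proper and nonconstant, hence surjective. By the identity theorem, (3.7) holds on all of $\Gamma$.

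Take a point of $\Gamma$ at which $\zeta$ vanishes, say to order $l\geq 1$. There the left-hand side of (3.7) vanishes to order at least $l$, while $d\zeta$ vanishes to order exactly $l-1$. Hence $g$ vanishes at this point. □

**REMARK 3.1.** Under (IS), consistency on an open set is equivalent to (3.3) for all the manifolds (3.2), since these account for a dense subset of $Z$. Geometrically, the manifolds $S$ of critical values must be pieces of cones with vertex at the origin.

## 4. Characterization of Consistent Square Systems

For $m=n$ we can list all the consistent systems near an isolated zero. Let $\mathcal N(x)=x-h'(x)^{-1}h(x)$ be the Newton map, defined at nonsingular points.

**THEOREM 4.1.** *Let $h$ be a holomorphic map from a neighborhood of $0\in\mathbb C^n$ to $\mathbb C^n$, with an isolated zero at $0$. The following are equivalent.*

*(a) The map $h$ is consistent on a neighborhood of $0$.*

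*(b) The Newton step is bounded on the nonsingular points of a neighborhood of $0$.*

*(c) There are positive integers $a_1,\dots,a_n$ and holomorphic coordinates $z$ centered at $0$ in which every $h_i$ is a linear combination of monomials $z_1^{k_1}\cdots z_n^{k_n}$ with $\sum_jk_j/a_j=1$.*

*(d) The map $\mathcal N$ extends holomorphically to a neighborhood of $0$, and $0$ is an attracting fixed point of the extension.*

*In this case $\mathcal N'(0)$ is diagonalizable, with eigenvalues $1-1/a_1,\dots,1-1/a_n$.*

*Proof.* Since the zero is isolated, (IS) holds at $0$. So (a) implies (b) by Theorem 3.1.

Assume (b). By (A2), $\det h'$ is not identically zero. By Riemann's extension theorem, $h'^{-1}h$ extends to a holomorphic vector field $\xi$ with

$$
h'(x)\xi(x)=h(x). \tag{4.1}
$$

This gives (a).

To obtain (c), use (A2) to choose a small neighborhood $U$ of $0$ with three properties: $h$ maps it properly into a polydisc centered at $0$, it contains no other zero, and each fiber has at most $d$ points. The real-time flow $\chi_\theta$ of $i\xi$ satisfies $h\circ\chi_\theta=e^{i\theta}h$. By properness it exists for all real $\theta$. It consists of biholomorphisms of $U$ that fix $0$. The map $\chi_{2\pi}$ permutes each fiber, so $\chi_T$ is the identity for $T=2\pi\,d!$.

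We linearize the flow by Cartan's averaging argument. Put $A=\xi'(0)$ and

$$
z(x)=\frac1T\int_0^Te^{-i\theta A}\chi_\theta(x)\,d\theta .
$$

Then $z'(0)$ is the identity and $z\circ\chi_\theta=e^{i\theta A}z$. So $\xi$ is the linear field $Az$ in these coordinates. Since $e^{iTA}$ is the identity, a linear change makes $A=\operatorname{diag}(w_1,\dots,w_n)$.

By (4.1), every monomial of every $h_i$ satisfies $\sum_jk_jw_j=1$. The map $h$ does not vanish identically on the $z_j$-axis, so some $h_i$ contains a pure power $z_j^{a_j}$. Thus $w_j=1/a_j$, which is (c).

Assume (c). By Euler's identity, $\xi=\sum_j(z_j/a_j)\,\partial/\partial z_j$ satisfies (4.1). In the original coordinates, $\mathcal N(x)=x-\xi(x)$, and $\xi'(0)$ is similar to $\operatorname{diag}(1/a_j)$. This proves (d) and the last assertion. Finally, (d) clearly implies (b). □

Thus, if the Newton equations are solvable at every complex point near the zero, the extended iteration converges from a full neighborhood. The coordinates $z$ need not be known. At every other isolated zero, there are arbitrarily close starting points with arbitrarily long Newton steps.

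The classical acceleration at a multiple root in one variable also carries over.

**COROLLARY 4.1.** *Under the equivalent conditions of Theorem 4.1, let one cycle apply $x\mapsto x+a(\mathcal N(x)-x)$ once for each distinct value $a$ among $a_1,\dots,a_n$. Then the cycles converge quadratically to $0$ from a full neighborhood.*

*Proof.* The derivative of a cycle at $0$ is $\prod_a(\mathrm{Id}-a\,\xi'(0))=0$. □

## 5. Global Convergence

We return to real variables and to arbitrary fixed norms on $\mathbb R^n$ and $\mathbb R^m$. The function $\nu$ is now measured in the trust-region norm. For a polyhedral norm, it is the value of a linear program.

The algorithm below is that of [5], with its monotone penalty update. The main change is that $\alpha$ is computed from $\nu$ instead of a singular value. We also allow any initial radius in a fixed interval.

**Definition of the algorithm.** Fix $0<c_1<1$, $0<c_3<c_4<1$, $0<\tau<1$, $\rho>0$, $0<\Delta_{min}\le\Delta_{max}$, and tolerances $\beta_k\ge0$. Start with $\mu=\rho$. If $x_k$ is not a KKT point, proceed as follows.

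**STEP 1.** Choose $B_k$ and $\delta\in[\Delta_{min},\Delta_{max}]$.

**STEP 2.** Set $\alpha=1$ if $h(x_k)=0$, and $\alpha=\min(1,\tau\delta/\nu(x_k))$ otherwise.

**STEP 3.** Find a feasible point $s$ of (RTRQP) that is optimal within $\beta_k\min(\|s\|,\alpha\|h(x_k)\|)$. If $h(x_k)=0$, use the tolerance $\beta_k\|s\|$ and require $q_k(s)<0$.

**STEP 4.** Set $\bar\mu=2\max(0,q_k(s))/(\alpha\|h(x_k)\|)$, or $\bar\mu=0$ if $h(x_k)=0$. If $\mu<\bar\mu+\rho$, replace $\mu$ by $\bar\mu+2\rho$.

**STEP 5.** With $\Phi=f+\mu\|h\|$, set

$$
Ared=\Phi(x_k+s)-\Phi(x_k),\qquad Pred=q_k(s)-\mu\alpha\|h(x_k)\|.
$$

If $Ared\le c_1Pred$, set $x_{k+1}=x_k+s$. Otherwise choose $\delta\in[c_3\|s\|,c_4\|s\|]$ and return to STEP 2.

We write $\alpha_k,\delta_k,\mu_k,Pred_k$ for the values at acceptance. We consider runs that generate an infinite sequence, under these hypotheses:

H.1) $f$ and $h$ are continuously differentiable on $\mathbb R^n$;

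H.2) $\{x_k\}$ and $\{B_k\}$ are bounded;

H.3) $h$ is consistent at every $x_k$;

H.4) $\beta_k\to0$.

The first theorem identifies the properties of $\nu$ that the algorithm needs.

**THEOREM 5.1.** *Assume H.1–H.4.*

*(i) Every accumulation point near which $\nu$ is bounded is feasible.*

*(ii) Suppose that $\nu(x_k)\to0$ and that only finitely many accumulation points are singular. Then every nonsingular accumulation point is a KKT point.*

*Proof.* By STEP 4, every trial step satisfies

$$
Pred\le-\tfrac12\mu\alpha\|h(x_k)\|. \tag{5.1}
$$

By H.1, H.2 and $\mu\ge\rho$, there is a function $\omega$, independent of $k$, with $\omega(t)\to0$ as $t\to0$ and

$$
Ared-Pred\le\mu\,\omega(\|s\|)\,\|s\|. \tag{5.2}
$$

(i) Add a constant to $f$ so that $f(x_k)\ge0$ for all $k$. Set $V_k=f(x_k)/\mu_k+\|h(x_k)\|$. Since $\mu_k$ is nondecreasing, (5.1) gives

$$
0\le V_{k+1}\le V_k-\tfrac12c_1\alpha_k\|h(x_k)\|. \tag{5.3}
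$$

Hence $\alpha_k\|h(x_k)\|\to0$.

Suppose that $\nu$ is bounded near an infeasible accumulation point. At iterates near that point, $\alpha\|h(x_k)\|\ge c\delta$ for some $c>0$. By (5.1) and (5.2), there is $\bar\delta>0$, independent of $\mu$, such that all trial steps from these iterates with $\|s\|\le\bar\delta$ are accepted. Therefore $\delta_k\ge\min(\Delta_{min},c_3\bar\delta)$ at these iterates, which is a contradiction.

(ii) Since $\nu(x_k)\to0$, we also have $h(x_k)\to0$. Suppose that $\bar x$ is a nonsingular accumulation point that is not a KKT point. There are constants $L,\gamma,r>0$ such that every $x$ in the closed ball $U$ of center $\bar x$ and radius $2r$ has these properties:

- $x$ is nonsingular, and $\nu(x)\le L\|h(x)\|$;
- some unit vector $d\in\ker h'(x)$ satisfies $\nabla f(x)^Td\le-\gamma$.

Let $N$ be a least-norm solution of the linearized constraints at $x_k$. Then $\alpha\|N\|\le\tau\delta$. So, for $x_k\in U$ and $0<\theta\le1-\tau$, the vector $\alpha N+\theta\delta d$ is feasible for (RTRQP). Compare $s$ with this vector, for a small fixed $\theta$. Using $\delta\le\Delta_{max}$ and H.4, we find constants $C_1,C_2>0$ such that

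$$
Pred\le q_k(s)\le C_1\alpha\|h(x_k)\|-C_2\delta
$$

for all large $k$ with $x_k\in U$. Combining this with (5.1) and $\mu\geq\rho$, we obtain $c>0$ such that, for these $k$,

$$
Pred\le-c\,\delta\le-c\|s\|. \tag{5.4}
$$

Suppose first that $\mu$ is eventually constant. Then $Pred_k\to0$. On the other hand, (5.2) and (5.4) bound $\delta_k$ away from zero for large $k$ with $x_k\in U$, as in part (i). This contradicts (5.4).

Suppose next that $\mu$ is increased at infinitely many iterations, and list them as $k_1<k_2<\cdots$. Each increase exceeds $\rho$, so $\mu_k\to\infty$. Comparing $s$ with $\alpha N$ in STEP 3 gives $q_k(s)\le\alpha\big(C_3\nu(x_k)+\beta_k\|h(x_k)\|\big)$ at infeasible iterates. By STEP 4,

$$
\mu_{k_i}\|h(x_{k_i})\|\le C_4\big(\nu(x_{k_i})+\|h(x_{k_i})\|\big)\to0. \tag{5.5}
$$

In particular, $\nu(x_{k_i})/\|h(x_{k_i})\|\to\infty$. Hence $x_{k_i}$ approaches the finite set $\Sigma$ of singular accumulation points.

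The value $\mu_k$ is constant for $k_i\le k<k_{i+1}$. Summing the acceptance tests and using (5.5), we get

$$
0\le D_i:=c_1\sum_{k_i\le k<k_{i+1}}|Pred_k|\le f(x_{k_i})-f(x_{k_{i+1}})+o(1). \tag{5.6}
$$

Write $f(x_{k_i})=\phi_i+o(1)$, with $\phi_i$ in the finite set $f(\Sigma)$. By (5.6), the sequence $\phi_i$ is eventually nonincreasing, and so eventually constant. Thus $D_i\to0$.

For infinitely many $i$, some $x_k$ with $k_i\le k<k_{i+1}$ lies within distance $r$ of $\bar x$, while $x_{k_{i+1}}\notin U$. Between these two iterates, the steps that start in $U$ have total length at least $r$. By (5.4), $D_i\ge c_1cr$, which is a contradiction. □

Section 3 supplies the hypotheses of Theorem 5.1.

**THEOREM 5.2.** *Assume H.1–H.4. Suppose that $h$ is real analytic and satisfies (IS) at every accumulation point.*

*(i) If $h$ is consistent on a complex neighborhood of every accumulation point, then every accumulation point is a Fritz John point. More precisely, it is feasible, and it is either a KKT point or an isolated singular point of the feasible set.*

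*(ii) If $h$ is consistent on a real neighborhood of every accumulation point, then all infeasible accumulation points lie in the set $K$ of Theorem 3.2.*

*Proof.* In case (i), Theorems 3.1 and 5.1(i) show that all accumulation points are feasible. The second assertion of Theorem 3.1 then gives $\nu(x_k)\to0$. The singular accumulation points form a compact set, which is discrete by (IS), and hence finite. So Theorem 5.1(ii) applies. Part (ii) follows from Theorems 3.2 and 5.1(i). □

## 6. Sharpness of the Results

**EXAMPLE 6.1.** The singular alternative in Theorem 5.2(i) cannot be removed. On $\mathbb R^2$, take $f=(x_1+1)^2$ and $h=x_1^2+x_2^2$. The step $-x/2$ solves the linearized constraint at every complex point, and (IS) holds. Since $f\geq0$, the iterates are bounded by (5.3). The only feasible point is the origin, and it is not a KKT point.

**EXAMPLE 6.2.** Condition (IS) cannot be removed from Theorem 3.1. On $\mathbb C^3$, take

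$$
h(t,y,z)=(1+t,\ y,\ y^2z+ty).
$$

Its Jacobian determinant is $y^2$. For $y=0$, the vector $(-1-t,0,0)$ solves the linearized system, so $h$ is consistent everywhere. For $y\ne0$, the third component of the Newton step is $z+(1+t)/y$, which is unbounded near the origin.

Finally, complex consistency cannot be replaced by real consistency. On $\mathbb R^2$, define

$$
h(z,y)=\big(1+t,\ u(t,y)\big),\qquad t=z+y^2,\qquad u(t,y)=(y^5-t)^3+t^4(1+y). \tag{6.1}
$$

**THEOREM 6.1.** *The map (6.1) is a homeomorphism of $\mathbb R^2$ whose only real singular point is the origin. It is consistent and satisfies (IS) at every real point.*

*Apply the algorithm with $f=0$, $B_k=0$, any trust-region norm, any $\ell_p$ norm in the merit function, and any admissible constants. Then there is a nonempty open set of starting points from which the iterates converge to the origin, although $h(0)=(1,0)$.*

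*Proof.* The map $(z,y)\mapsto(t,y)$ is a polynomial automorphism. Put $w=y^5-t$. Then

$$
\det h'=u_y=15y^4w^2+t^4,\qquad u_t=-3w^2+4t^3(1+y).
$$

The determinant is positive away from the origin. For each $t$, the map $y\mapsto u(t,y)$ is an increasing bijection of $\mathbb R$, so $h$ is a homeomorphism. At the origin, $h=(1,0)$ and $h'=\operatorname{diag}(1,0)$, which gives consistency. Since $u(0,y)=y^{15}$, condition (IS) holds there.

At a nonsingular point, the trial step is $\alpha$ times the Newton step. With $M=(u-(1+t)u_t)/u_y$, the trial point $x_+$ has

$$
y_+=y-\alpha M,\qquad t_+=t-\alpha(1+t)+\alpha^2M^2. \tag{6.2}
$$

It is accepted if and only if $\|h(x_+)\|\le(1-c_1\alpha)\|h(x)\|$. A rejection multiplies $\alpha$ by a factor in $[\tau c_3,\tau c_4]$.

Set

$$
v=w/y^{15/2},\qquad \ell(v)=1-\frac4{3v^2},\qquad \bar c=1-\tfrac12\tau c_3(1-c_1).
$$

Choose $0<v_1<v_2$ with $0<\ell(v_1)<c_1$ and $\ell(v_2)>\bar c$. We show that

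$$
\mathcal R=\{0<y<\varepsilon,\ v_1\le v\le v_2\}
$$

is invariant for small $\varepsilon$. All estimates below are uniform on $\mathcal R$ as $y\to0$. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants.

On $\mathcal R$ we have $t=y^5(1+o(1))$ and $u=O(y^{20})$. Also,

$$
u_t=y^{15}\big(4-3v^2+o(1)\big),\qquad u_y=y^{19}\big(15v^2+o(1)\big).
$$

Hence

$$
5y^4M=\ell(v)+o(1),\qquad \nu\asymp M\asymp y^{-4}. \tag{6.3}
$$

Let $\alpha_*=(1-c_1)/(2M^2)\asymp y^8$. For $\alpha\in[\tau c_3\alpha_*,\alpha_*]$, formula (6.2) changes $t$ and $w$ by $O(y^8)$. So $u$ remains $O(y^{20})$, and

$$
\|h(x_+)\|\le(1-\alpha)(1+t)+\tfrac12(1-c_1)\alpha+O(y^{20})\le(1-c_1\alpha)(1+t).
$$

Since $1+t\le\|h(x)\|$, such a trial is accepted. By (6.3), the first trial value of $\alpha$ is at least a positive multiple of $y^4$, so it exceeds $\alpha_*$. The accepted value therefore satisfies $\alpha\ge\tau c_3\alpha_*$.

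Acceptance also implies $1+t_+\le(1-c_1\alpha)(1+t+O(y^{20}))$. With the lower bound on $\alpha$, this gives $\alpha M^2\le1-c_1+o(1)$. Thus $\alpha\asymp y^8$, and $\sigma=1+t-\alpha M^2$ satisfies

$$
c_1-o(1)\le \sigma\le\bar c+o(1). \tag{6.4}
$$

By (6.2) and (6.3), $w_+-w=\alpha(\sigma-\ell(v)+o(1))$. Moreover, $y_+/y=1+O(y^3)$ and $\alpha y^{-15/2}\asymp y^{1/2}$. It follows that

$$
v_+-v=\alpha y^{-15/2}\big(\sigma-\ell(v)+o(1)\big).
$$

This increment tends to zero with $y$. By (6.4), it is positive for $v$ in a fixed neighborhood of $v_1$, and negative for $v$ in a fixed neighborhood of $v_2$. Hence $v_+\in[v_1,v_2]$ when $\varepsilon$ is small.

Finally, $0<y_+<y$ and $y-y_+\asymp y^4$. So $\mathcal R$ is invariant, and $y_k\to0$ from every starting point in it. Then $t_k\to0$ and $x_k\to0$. The set $\mathcal R$ has nonempty interior. □

By Theorem 5.1(i), $K=\{0\}$ in this example. Thus the dimension bound of Theorem 3.2 is attained for $m=2$. The same proof applies to the $(z,y)$ components if one appends variables on which $h$ does not depend, so the failure also occurs with $m<n$.

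## 7. Concluding Remarks

Under (IS), consistency on a complex neighborhood replaces the singular value bound of [5]. It bounds the least-norm step, which yields feasibility. It also makes that step vanish at feasible points, which controls the effect of a diverging penalty parameter. When only the real linearizations are consistent, an infeasible accumulation point must be a limit of complex inconsistent points, and Theorem 6.1 shows that this can happen.

For a square system, Theorem 4.1 gives the rate $\nu(x)=O(\|x-x_*\|)$ at a consistent isolated zero. We do not know whether this rate holds at feasible points for all $m<n$ under the hypotheses of Theorem 3.1.

## 8. Appendix

We use the following standard facts; see Grauert and Remmert (1984)[7] and Łojasiewicz (1991)[13]. Complex spaces are reduced, and a map is *finite* if it is proper with finite fibers.

**(A1)** On a space of pure dimension $d$, the common zero set of $p$ holomorphic functions has dimension at least $d-p$ at each of its points. The zero set of one function that vanishes identically on no component is empty or has pure dimension $d-1$.

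**(A2)** Let $e$ be isolated in its fiber under a holomorphic map $\Theta$ into $\mathbb C^l$. Then $e$ has arbitrarily small neighborhoods $U$ such that $\Theta:U\to\Pi$ is finite, where $\Pi$ is a polydisc centered at $\Theta(e)$. The fibers can be taken to have bounded cardinality. A finite holomorphic map between spaces of the same pure dimension is locally biholomorphic on a dense open subset of its domain.

**(A3)** The normalization map is finite and surjective, and it is biholomorphic over the smooth points. A normal space is smooth outside an analytic set of codimension at least two. The polar set of a meromorphic function on a normal space is empty or has pure codimension one. The normalization of an irreducible curve is a connected Riemann surface.

**(A4)** (Remmert) The image of an analytic set under a proper holomorphic map is analytic, and its dimension is no greater.
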